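# A Short Convergence Proof for Sparse Neighborhood Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the Sparse Neighborhood Search method of Lapucci, Levato, Rinaldi and Sciandrone for smooth minimization under convex and sparsity constraints. Their main theorem states that the accumulation points of the unsuccessful iterates are $\mathcal N$-stationary. We derive it from one two-sided inequality and an elementary property of the Armijo rule, which we prove in full. The argument needs no quantitative descent estimate and no separate study of the objective values or projected gradients along the iterates. It also removes two hypotheses: the gradient need not be Lipschitz continuous, and a compact level set serves only to ensure that the iterates and their accumulation points exist. Finally, we show by an example that the exploration tolerance of the method must be positive.

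## 1. Introduction

This paper concerns the problem

$$
\min_x\ f(x)\qquad\text{s.t.}\qquad \|x\|_0\le s,\quad x\in X. \tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is of class $C^1$, the set $X\subseteq\mathbb R^n$ is closed and convex, and the integer $s<n$ bounds the number $\|x\|_0$ of nonzero entries of $x$. Such problems arise in sparse approximation and portfolio selection, and they are NP-hard in general [4, 11].

Available methods include branch-and-cut schemes [4], complementarity reformulations [6], penalty decomposition [9], and searches that exchange variables in the support [2, 3]. Lapucci, Levato, Rinaldi and Sciandrone [8] brought several of the associated optimality conditions under one notion, called $\mathcal N$-stationarity. They proved that their Sparse Neighborhood Search (SNS) method attains it in the limit [8, Theorem 3.9]. Their scheme descends from the mixed variable methods of Audet and Dennis [1] and of Lucidi, Piccialli and Sciandrone [10]. More recently, Birgin and Martínez [5] obtained B-stationarity for a related method with box constraints, assuming a Lipschitz gradient and a bounded level set.

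We know of no proof of the SNS theorem simpler than that of [8]. It starts from a global estimate, based on the Lipschitz constant, of the decrease achieved by a line search. It then establishes six asymptotic properties of the generated sequences. Finally, it proves by separate arguments that the limit point is stationary, that it has no better neighbor, and that its neighbors of equal value are stationary.

Here we obtain these three conclusions at once. We squeeze the value reached by the *first* line search from each neighbor, and we treat the limit point as one of its own neighbors. The line search then needs to be understood only near a single point, where continuity is enough.

The ingredients are not new in themselves. A squeeze of this kind appears at the end of the proof in [8], for neighbors of equal value, in the tradition of [1, 10]. Locally uniform descent near nonstationary points is Polak's classical principle [13]; see [12] for a recent argument of this type for projected gradients. Passing to the limit in the Armijo test at a fixed trial step is also a known device (see, e.g., [7]). Our contribution is to show that these suffice for the whole theorem, which is thereby proved under weaker hypotheses.

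Section 2 fixes the notation. Section 3 recalls the method, and Section 3.1 contains the proof. Section 4 records the consequences for multiplier conditions, and Section 5 concludes. Appendix A deals with the exploration tolerance.

## 2. Basic definitions and preliminaries

Following [6, 8], we attach to $x$ a binary vector $y$ that marks the entries forced to vanish. With $e=(1,\dots,1)^\top$, put

$$
\mathcal Y=\{y\in\{0,1\}^n\mid e^\top y\ge n-s\},\qquad
\mathcal X(y)=\{x\in X\mid x_iy_i=0\ \text{for all } i\}.
$$

Problem (1.1) amounts to minimizing $f$ over

$$
\mathcal F=\{z=(x,y)\mid y\in\mathcal Y,\ x\in\mathcal X(y)\},
$$

where we write $f(z)$ for $f(x)$. Each $\mathcal X(y)$ is closed and convex, and $\mathcal Y$ is finite. Hence $\mathcal F$ is closed, and the binary part of a convergent sequence in $\mathcal F$ is eventually constant.

Let $\Pi_C$ be the Euclidean projection onto a nonempty closed convex set $C$. For $z=(x,y)\in\mathcal F$, define the projected gradient direction and the slope along it by

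$$
d(z)=\Pi_{\mathcal X(y)}[x-\nabla f(x)]-x,\qquad q(z)=\nabla f(x)^\top d(z).
$$

Both are continuous on $\mathcal F$, because $\nabla f$ and the projections are continuous. The projection inequality $(u-\Pi_C[u])^\top(x-\Pi_C[u])\le0$, with $C=\mathcal X(y)$ and $u=x-\nabla f(x)$, reads

$$
q(z)\le-\|d(z)\|^2. \tag{2.1}
$$

**Definition 2.1.** A pair $z=(x,y)\in\mathcal F$ is *stationary* if $d(z)=0$, that is, if $x$ is a stationary point of $f$ on $\mathcal X(y)$.

A *discrete neighborhood* assigns to each $z\in\mathcal F$ a set $\mathcal N(z)\subseteq\mathcal F$ with $z\in\mathcal N(z)$ [8, Section 2]. The main example is the following.

**Definition 2.2.** Let $H_{y,\hat y}(x)$ be obtained from $x$ by zeroing the entries at which $y$ and $\hat y$ differ. For $\rho\in\mathbb N$, the set $\mathcal N_\rho(x,y)$ consists of the pairs

$$
\big(\Pi_{\mathcal X(\hat y)}[H_{y,\hat y}(x)],\ \hat y\big),
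$$

where $\hat y\in\mathcal Y$ differs from $y$ in at most $\rho$ entries and $\mathcal X(\hat y)\ne\emptyset$.

The projection has no effect when $X=\mathbb R^n$, so this covers both neighborhoods $\mathcal N_\rho$ and $\mathcal N_{\mathcal C\rho}$ of [8].

**Definition 2.3** ([8]). A point $x^*$ is *$\mathcal N$-stationary* for (1.1) if, for some $y^*$, the pair $z^*=(x^*,y^*)$ has these properties:

- (i) $z^*\in\mathcal F$;
- (ii) $z^*$ is stationary;
- (iii) each $w\in\mathcal N(z^*)$ satisfies $f(w)\ge f(z^*)$, and is stationary if equality holds.

Since $z^*\in\mathcal N(z^*)$, property (ii) is the case $w=z^*$ of (iii). For $z^*\in\mathcal F$ there is therefore only one implication to check:

$$
w\in\mathcal N(z^*),\ \ f(w)\le f(z^*)
\quad\Longrightarrow\quad
f(w)=f(z^*)\ \text{ and } w \text{ is stationary}. \tag{2.2}
$$

## 3. Algorithmic framework

We restate the two procedures of [8] in this notation. The first is an Armijo search with the binary variables held fixed.

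> **Algorithm 3.1. Projected-Gradient Line Search (PGLS)**
>
> **Input:** $z=(x,y)\in\mathcal F$, $\gamma\in(0,\frac12)$, $\delta\in(0,1)$.
>
> Return $T(z)=(x+\alpha d(z),\,y)$, where $\alpha$ is the largest of $1,\delta,\delta^2,\dots$ such that
>
> $$f(x+\alpha d(z))\le f(z)+\gamma\alpha q(z). \tag{3.1}$$

The second applies PGLS to the current pair and then to those neighbors whose value is within a tolerance $\xi$. It moves to a new pair as soon as it gains $\eta_k$.

> **Algorithm 3.2. Sparse Neighborhood Search (SNS)**
>
> **Input:** $z^0\in\mathcal F$; $\xi,\eta_0,\mu_0>0$; $\theta,\delta\in(0,1)$. For $k=0,1,\dots$, do the following.
>
> **Step 1.** Put $\tilde z^k=T(z^k)$.
>
> **Step 2.** Put $W_k=\{w\in\mathcal N(\tilde z^k)\mid f(w)\le f(\tilde z^k)+\xi\}$.
>
> - **2.1.** If every element of $W_k$ has been tried, go to Step 3. Otherwise let $v$ be an untried element.
> - **2.2.** Compute $T(v)$.
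> - **2.3.** If $f(T(v))\le f(\tilde z^k)-\eta_k$, put $z^{k+1}=T(v)$ and $\eta_{k+1}=\eta_k$, and go to Step 4.
> - **2.4.** If $\|d(v)\|>\|d(z^k)\|+\mu_k$, replace $v$ by $T(v)$ and return to 2.2. Otherwise return to 2.1.
>
> **Step 3.** Put $z^{k+1}=\tilde z^k$. Put $\eta_{k+1}=\eta_k$ if $f(z^{k+1})\le f(z^k)-\eta_k$, and $\eta_{k+1}=\theta\eta_k$ if not.
>
> **Step 4.** Put $\mu_{k+1}=\delta\mu_k$.

The *unsuccessful iterates* are those indexed by

$$
K_u=\{k\ge1\mid \eta_k<\eta_{k-1}\}.
$$

The input line in [8] allows $\xi=0$, but the analysis there takes $\xi>0$ [8, Assumption 2]. Appendix A shows that this restriction is necessary.

### 3.1. Convergence analysis

The main theorem needs only the following lower semicontinuity property, which is [8, Assumption 3].

**Assumption 1.** If $z^k\to z$ in $\mathcal F$ and $w\in\mathcal N(z)$, then there are $w^k\in\mathcal N(z^k)$ with $w^k\to w$.

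**Proposition 3.1.** *Assumption 1 holds for $\mathcal N_\rho$.*

*Proof.* The admissible vectors $\hat y$ depend only on $y$, which is eventually constant along a convergent sequence. For fixed $y$ and $\hat y$, the neighbor in Definition 2.2 is a continuous function of $x$. ∎

The next statement contains everything we need about the line search.

**Proposition 3.2.**

- (a) *For every $z\in\mathcal F$, Algorithm 3.1 terminates, $T(z)\in\mathcal F$, and $f(T(z))\le f(z)$.*
- (b) *If $w^k\to w$ in $\mathcal F$ and $f(T(w^k))\to f(w)$, then $w$ is stationary.*

*Proof.* (a) If $z$ is stationary, then $\alpha=1$ satisfies (3.1). Otherwise, (2.1) gives $q(z)<\gamma q(z)<0$. Since $q(z)$ is the derivative of $\alpha\mapsto f(x+\alpha d(z))$ at $0$, inequality (3.1) then holds *strictly* for all small $\alpha>0$. In either case the search terminates. Convexity of $\mathcal X(y)$ gives $T(z)\in\mathcal F$, and (3.1) gives $f(T(z))\le f(z)$.

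(b) Suppose that $w$ is not stationary, and fix a trial step $\bar\alpha=\delta^m$ for which (3.1) is strict at $w$. For this fixed step, both sides of (3.1) are continuous in $z$. So, for large $k$, the step $\bar\alpha$ also passes the test at $w^k$, and the step accepted there is at least $\bar\alpha$. As $q(w^k)\le0$, we get

$$
f(T(w^k))\le f(w^k)+\gamma\bar\alpha q(w^k)\ \longrightarrow\ f(w)+\gamma\bar\alpha q(w)<f(w),
$$

contrary to the hypothesis. ∎

Before the main theorem, we check that the sequence and the accumulation points it refers to exist. This is the only place where compactness enters. Finiteness of the neighborhoods is implicit in [8], where Step 2 has to exhaust $W_k$, and it holds for $\mathcal N_\rho$.

**Proposition 3.3.** *Suppose that every $\mathcal N(z)$ is finite and that $\mathcal L=\{z\in\mathcal F\mid f(z)\le f(z^0)+\xi\}$ is compact. Then every iteration of Algorithm 3.2 terminates, $K_u$ is infinite, and $\{z^k\}_{K_u}$ has an accumulation point.*

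*Proof.* By Proposition 3.2(a), each completed iteration satisfies $f(z^{k+1})\le f(\tilde z^k)\le f(z^k)$, and all iterates and all points $v$ of Step 2 lie in $\mathcal L$.

An endless loop in Steps 2.2–2.4 would produce points $v^{j+1}=T(v^j)$ with $\|d(v^j)\|>\mu_k$. A subsequence would converge to some $\bar v$ with $\|d(\bar v)\|\ge\mu_k>0$. Since the values $f(v^j)$ are monotone, $f(T(v^j))=f(v^{j+1})\to f(\bar v)$, contradicting Proposition 3.2(b). As $W_k$ is finite, the iteration terminates.

If $K_u$ were finite, $\eta_k$ would eventually equal a constant $\eta>0$. Every later iteration would then lower $f$ by at least $\eta$, which is impossible on $\mathcal L$. Thus $\{z^k\}_{K_u}$ is an infinite sequence in a compact set. ∎

We come to the main result. It is [8, Theorem 3.9] without the Lipschitz and compactness hypotheses.

**Theorem 3.4.** *Let Assumption 1 hold, and let $\{z^k\}$ be generated by Algorithm 3.2. If $z^*=(x^*,y^*)$ is an accumulation point of $\{z^k\}_{K_u}$, then $x^*$ is $\mathcal N$-stationary for (1.1).*

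*Proof.* Let $z^k\to z^*$ along an infinite set $K\subseteq K_u$. All limits below are taken along $K$. We have $z^*\in\mathcal F$ because $\mathcal F$ is closed. We also have $\eta_{k-1}\to0$, because the threshold never increases and is multiplied by $\theta$ infinitely often.

To verify (2.2), let $w\in\mathcal N(z^*)$ satisfy $f(w)\le f(z^*)$. By Assumption 1, choose $w^k\in\mathcal N(z^k)$ with $w^k\to w$.

For $k\in K$, iteration $k-1$ reached Step 3. Thus $z^k=\tilde z^{k-1}$, and the test in Step 2.3 failed for every $v\in W_{k-1}$. Moreover, $w^k\in W_{k-1}$ for large $k$, since $f(w^k)-f(z^k)\to f(w)-f(z^*)\le0<\xi$. For these $k$, the failed test and Proposition 3.2(a) give

$$
f(z^k)-\eta_{k-1}\ <\ f(T(w^k))\ \le\ f(w^k). \tag{3.2}
$$

The left side tends to $f(z^*)$, and the right side tends to $f(w)\le f(z^*)$. Hence $f(w)=f(z^*)$ and $f(T(w^k))\to f(w)$. By Proposition 3.2(b), $w$ is stationary. ∎

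*Remark 3.5.* The proof relies on Proposition 3.2 alone. That proposition replaces the Lipschitz estimate of [8, Proposition 3.5]. Of the six properties in [8, Proposition 3.7], only $\eta_k\to0$ remains, and it is immediate once an accumulation point along $K_u$ is given. The proof does not refer to $\mu_k$, to Step 2.4, or to the way $\tilde z^k$ is computed. The theorem therefore persists if Step 1 returns an arbitrary feasible pair, even one of larger value, and if Step 2.4 uses any other stopping rule.

The further convergence results of [8] follow from the main theorem, so they inherit the weaker hypotheses. A *super support* of a feasible $x$ is a set $J$ of $s$ indices containing the support of $x$. Let $y_J$ be the binary vector that vanishes exactly on $J$, and let $P_J$ zero the entries outside $J$.

**Definition 3.6** ([3, 8]). A feasible point $x$ is *basic feasible* if, for each super support $J$ of $x$, there is $L>0$ with $x=\Pi_{\mathcal X(y_J)}[x-\frac1L P_J\nabla f(x)]$.

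**Corollary 3.7.** *In Theorem 3.4, let $\mathcal N=\mathcal N_\rho$ with $\rho\ge2(s-\|x^*\|_0)$. Then $(x^*,y_J)$ is stationary for every super support $J$ of $x^*$, and $x^*$ is basic feasible.*

*Proof.* The zero sets of $y^*$ and $y_J$ have at most $s$ elements each, and both contain the support of $x^*$. So $y^*$ and $y_J$ differ in at most $2(s-\|x^*\|_0)$ entries, and $x^*$ vanishes at all of them. Since $x^*\in\mathcal X(y_J)$, it follows that $(x^*,y_J)\in\mathcal N_\rho(z^*)$. This pair is stationary by (2.2).

The set $\mathcal X(y_J)$ lies in the range of $P_J$, so projection onto it ignores the entries outside $J$. Hence Definition 3.6 holds with $L=1$. ∎

## 4. Convergence under constraint qualifications

Now let $X=\{x\mid g(x)\le0,\ h(x)=0\}$, with $g_1,\dots,g_m$ convex and of class $C^1$, and $h_1,\dots,h_p$ affine. As in [8, Assumption 4], constraint qualifications enter through the existence of multipliers.

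**Assumption 2.** For every stationary pair $(x,y)$, there are $\lambda\in\mathbb R^m_+$ and $\nu\in\mathbb R^p$ such that $\lambda_jg_j(x)=0$ for all $j$ and

$$
\Big[\nabla f(x)+\sum_{j=1}^m\lambda_j\nabla g_j(x)+\sum_{j=1}^p\nu_j\nabla h_j(x)\Big]_i=0
\quad\text{whenever } y_i=0.
$$

**Corollary 4.1.** *Under Assumption 2, such multipliers exist at the pair $(x^*,y^*)$ of Theorem 3.4. In the setting of Corollary 3.7, they exist at $(x^*,y_J)$ for every super support $J$ of $x^*$.*

*Proof.* All these pairs have been shown to be stationary. ∎

The first conclusion is the S-stationarity of [6]. The second is the condition of Lu and Zhang [9], for all super supports.

## 5. Conclusions

The convergence of SNS to $\mathcal N$-stationary points rests on inequality (3.2), which records one failed line search from one neighbor. In the limit, this inequality excludes better neighbors and forces neighbors of equal value to be stationary, including the limit point itself. The theorem of [8] and its consequences thus hold for continuously differentiable objectives without any Lipschitz condition. The argument is qualitative and does not reproduce the explicit decrease estimate of [8], which the theorem does not require.

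## Appendix A. On the role of the exploration tolerance

We show that Theorem 3.4 fails for $\xi=0$, even when the gradient is Lipschitz continuous and $X$ is compact.

Take $n=3$, $s=2$, $X=[0,2]^3$ and $\mathcal N=\mathcal N_1$. Let $f$ be a smooth, compactly supported function such that, on a neighborhood of $X$,

$$
f(x)=\tfrac14(x_1-1)^2+(x_1-1)(x_2-1)^2.
$$

For $0\le t<1$, put $z(t)=\big((1+t,1,0),(0,0,1)\big)$. Then

$$
f(z(t))=t^2/4,\qquad d(z(t))=(-t/2,0,0),\qquad q(z(t))=-t^2/4.
$$

The unit step satisfies (3.1), because $t^2/16\le(1-\gamma)t^2/4$. Therefore $T(z(t))=z(t/2)$.

Apart from $z(t)$ itself, the neighbors of $z(t)$ are

$$
\big((0,1,0),(1,0,1)\big)\qquad\text{and}\qquad w(t)=\big((1+t,0,0),(0,1,1)\big).
$$

Their values are $1/4$ and $t^2/4+t$, and both exceed $f(z(t))$ when $0<t<1$.

Run Algorithm 3.2 from $z(1/2)$ with $\xi=0$. By induction, $W_k=\{\tilde z^k\}$ for all $k$, and each iteration halves $t$ at least once. The proof of Proposition 3.3 applies unchanged when $\xi=0$, so every iteration terminates and $K_u$ is infinite. Hence the unsuccessful iterates converge to $z(0)$, which is the only pair in $\mathcal F$ with continuous part $x^*=(1,1,0)$.

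The neighbor $w(0)$ of this pair satisfies $f(w(0))=0=f(z(0))$, but $d(w(0))=(-1,0,0)\neq0$. Thus $x^*$ is not $\mathcal N$-stationary.

## References

[1] C. Audet and J. E. Dennis, Jr., *Pattern search algorithms for mixed variable programming*, SIAM J. Optim., 11 (2001), pp. 573–594.

[2] A. Beck and Y. C. Eldar, *Sparsity constrained nonlinear optimization: optimality conditions and algorithms*, SIAM J. Optim., 23 (2013), pp. 1480–1509.

[3] A. Beck and N. Hallak, *On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms*, Math. Oper. Res., 41 (2016), pp. 196–223.

[4] D. Bienstock, *Computational study of a family of mixed-integer quadratic programming problems*, Math. Program., 74 (1996), pp. 121–140.

[5] E. G. Birgin and J. M. Martínez, *A telescopic method with guaranteed B-stationarity for partitioned cardinality and complementarity constraints*, arXiv:2611.00897, 2026.

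[6] O. P. Burdakov, C. Kanzow and A. Schwartz, *Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method*, SIAM J. Optim., 26 (2016), pp. 397–425.

[7] J. Fliege and B. F. Svaiter, *Steepest descent methods for multicriteria optimization*, Math. Methods Oper. Res., 51 (2000), pp. 479–494.

[8] M. Lapucci, T. Levato, F. Rinaldi and M. Sciandrone, *A unifying framework for sparsity constrained optimization*, arXiv:2104.13244, 2021; journal version in J. Optim. Theory Appl., 2023. All numbering and comparisons above refer to the 2021 preprint only.

[9] Z. Lu and Y. Zhang, *Sparse approximation via penalty decomposition methods*, SIAM J. Optim., 23 (2013), pp. 2448–2478.

[10] S. Lucidi, V. Piccialli and M. Sciandrone, *An algorithm model for mixed variable programming*, SIAM J. Optim., 15 (2005), pp. 1057–1084.

[11] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995), pp. 227–234.

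[12] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, arXiv:2403.02530, 2024.

[13] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.
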